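\documentclass[aps,pre,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\title{Hankel Singular Values of Random Contractions and the Resolution Limit for Chaotic Resonances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An open chaotic map with broken time-reversal invariance is modelled by the contraction $A=u\sqrt{1-T}$, where $u\in U(N)$ is Haar distributed and $T$ contains the transmission coefficients $T_c$. We determine how much of its spectrum is encoded in one scattering amplitude known to finite precision. The number $M\le N$ of channels is arbitrary. We assume that the $T_c$ of the measured channels, and all nonzero $1-T_c$, are at least a fixed negative power of $N$. With high probability, and up to factors polynomial in $N$, the $k$-th Hankel singular value of the amplitude, the error of its best approximation with $k$ poles, and the product $|z_1\cdots z_k|^2$ of the $k$ largest eigenvalues all equal the $k$-th elementary symmetric mean of the numbers $1-T_c$, for $k$ below the rank of $A$. We give a reconstruction procedure based on convex optimization and bound its error for every resonance. The bound is optimal, up to polynomial factors, on an explicit class of amplitudes which contains the random one with high probability. For $\log N\ll M\ll N$ and $T_c$ bounded below, the precision at which the longest-lived fraction $x$ of the resonances is resolved in this sense is $\prod_c(1-xT_c)$, to leading exponential order.
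\end{abstract}
\maketitle

The inner states of an open linear system are not observed directly. One observes the response of the outgoing signal to the incoming one, and the inner spectrum has to be inferred from it. System theory measures the difficulty of this step by the Hankel singular values of the response. They are a standard tool in engineering but are little used in the theory of chaotic scattering, so we begin by recalling the setting.

We work with the discrete-time model of Fyodorov and Sommers \cite{FS}. An inner state $\Psi\in\mathbb C^N$ and signals $\phi_\pm\in\mathbb C^M$, $M\le N$, obey
\[
\Psi(t+1)=A\Psi(t)-u\tau\,\phi_-(t),\qquad
\phi_+(t)=\tau^\dagger\Psi(t)+\sqrt{1-\tau^\dagger\tau}\;\phi_-(t).
\]
Here $u$ is Haar distributed on $U(N)$, and $\tau$ is the $N\times M$ diagonal matrix with entries $\sqrt{T_c}\in[0,1]$. We put $T_c=0$ for $c>M$ and
\[
T=\diag(T_1,\dots,T_N),\qquad \Sigma=\sqrt{1-T},\qquad A=u\Sigma,\qquad n=\operatorname{rank}\Sigma .
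\]
The resonances are the nonzero eigenvalues of $A$, ordered as $|z_1|\ge\dots\ge|z_n|$. Their set is denoted by $Z$. The scattering matrix is unitary for $|z|=1$, and its entry for the input channel $a$ and the output channel $b$ (possibly $a=b$) is
\begin{equation}\label{S}
S_{ba}(z)=\delta_{ab}\sqrt{1-T_a}-\sqrt{T_aT_b}\;\frac{s(z)}{z},\qquad
s(z)=\sum_{l\ge0}h_lz^{-l},\qquad h_l=(A^lu)_{ba}.
\end{equation}
Thus $h_l$ is the response to a pulse.

The Hankel singular values $\sigma_1\ge\sigma_2\ge\dots$ of $S_{ba}$ are the singular values of the matrix $\sqrt{T_aT_b}\,(h_{i+l})_{i,l\ge0}$. They satisfy $\sigma_k\le1$, and at most $n+1$ of them are nonzero. Let $E_k$ be the least uniform error on $|z|=1$ in approximating $S_{ba}$ by a rational function with at most $k$ poles, all in the open unit disc. A basic theorem of model reduction \cite{Glover} states that
\begin{equation}\label{glover}
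\sigma_{k+1}\le E_k\le 2\sum_{i>k}\sigma_i .
\end{equation}
We write $\sigma_k^{\rm col}$ for the Hankel singular values of the whole $a$-th column of $S$. They are defined in the same way from the vectors $\sqrt{T_a}\,\tau^\dagger A^{i+l}ue_a$.

The direct problem, that of finding the statistics of $Z$, has been studied in great detail. Ideal coupling, $T_c\in\{0,1\}$, was solved in \cite{ZS}. The joint density and the correlation functions for general $T$ were obtained in \cite{FS}. See \cite{FS03,WF,KK} for later work and \cite{FSav} for a recent review. Experiments have to go in the opposite direction. Resonances are extracted from a measured amplitude by harmonic inversion \cite{MT,Kuhl}, and this becomes very ill-conditioned when they overlap strongly.

The closest results on this inverse problem that we know come from numerical analysis. The decay of Hankel singular values has been estimated from the location of the spectrum \cite{ASZ,BT}. A sharp separation threshold is known for recovering undamped frequencies \cite{Moi}. For Hermitian matrices, potential theory tells which eigenvalues a Krylov method finds first \cite{Kui}. None of these gives two-sided bounds for a cloud of overlapping resonances of a non-normal matrix.

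Our aim is to obtain such bounds for any number of channels. Fix $D\ge1$ and assume throughout that
\begin{equation}\label{H}
n\ge2,\qquad T_a,T_b\ge N^{-D},\qquad\text{each }1-T_c\text{ is either }0\text{ or at least }N^{-D}.
\end{equation}
The letter $C$ denotes constants depending only on $D$. We write $X\lesssim Y$ for $X\le N^CY$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. The answer is expressed through
\begin{equation}\label{pi}
\pi_k=\binom Nk^{-1}\sum_{|I|=k}\ \prod_{c\in I}(1-T_c),\qquad
w(r)=\max_{0\le k\le n}\sqrt{\pi_k}\;r^{\,n-k},
\end{equation}
where $I\subset\{1,\dots,N\}$. The number $\pi_k$ is the Haar average of the determinant that is identified with a product of $k$ squared moduli in the joint density of \cite{FS}. By Newton's inequalities the sequence $1=\pi_0,\pi_1,\dots,\pi_n$ is log-concave. Computing its first and last ratios gives
\begin{equation}\label{ratio}
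N^{-D-1}\le\pi_k/\pi_{k-1}\le1\qquad(1\le k\le n).
\end{equation}

\begin{theorem}\label{T1}
Assume (\ref{H}). With probability at least $1-N^{-D}$, simultaneously for all $1\le k\le n$,
\[
\sigma_k\approx E_{k-1}\approx|z_1\cdots z_k|^2\approx\pi_k,\qquad \sigma_k^{\rm col}\approx\sqrt{\pi_k}.
\]
\end{theorem}

So at precision $\pi_k$ the amplitude cannot be told apart from one with about $k$ poles. The second theorem says which resonances it still determines, and how well.

For a polynomial $q$ of degree at most $n$ we write $q(z)=\sum_i q_iz^{n-i}$. Consider a function $s=P/\chi$, with $\chi$ monic of degree $n$ and $\deg P\le n$. We call it {\it $L$-regular} if its coefficients and the zeros $z_j$ of $\chi$ satisfy
\begin{align}
&|\chi_i|,\ |P_i|\le L\sqrt{\pi_i},\tag{R1}\\
&|z_j|,\quad 1-|z_j|,\quad |z_i-z_j|\ \ge 1/L\qquad(i\ne j),\tag{R2}\\
&|\chi'(z_j)|,\ |P(z_j)|\ge w(|z_j|)/L.\tag{R3}
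\end{align}

Suppose that we are given numbers $y_0,\dots,y_{2n}$ with $|y_l-h_l|\le\epsilon$, where $0<\epsilon\le1$. A measurement of $s$ on the unit circle with error $\epsilon$ provides such numbers. Put $y_l=0$ for $l<0$ and $\pi_m=0$ for $m>n$. Let $\mathcal Q$ be the convex set of polynomials $q$ of degree at most $n$ with
\begin{equation}\label{Q}
|q_i|\le L\sqrt{\pi_i}\quad(0\le i\le n),\qquad
\Big|\sum_iq_iy_{m-i}\Big|\le L\sqrt{\pi_m}+(n+1)L\epsilon\quad(0\le m\le 2n).
\end{equation}
Define
\begin{equation}\label{Phi}
\Phi(z)=\max_{q\in\mathcal Q}\frac{|q(z)|}{w(|z|)},\qquad
\delta(r)=\frac{\max_{0\le l\le n}\min(\epsilon,\pi_l)\,r^{2(n-l)}}{w(r)^2}.
\end{equation}
Each value of $\Phi$ is found from the data, $L$ and the $T_c$ by a convex program. This is a constrained form of Prony's linear prediction. As in the MUSIC algorithm \cite{Sch}, the poles are read off as deep minima of a function.

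\begin{theorem}\label{T2}
Assume (\ref{H}). There is $L=N^{C}$ such that the function $s$ in (\ref{S}) is $L$-regular with probability at least $1-N^{-D}$. For every $L$-regular function $s$, with set of poles $Z$, and every $0<\epsilon\le1$, the following hold.

(i) Whatever the errors $|y_l-h_l|\le\epsilon$, we have $\Phi(z_j)\lesssim\delta(|z_j|)$ for every $j$, and $\dist(z,Z)\lesssim\Phi(z)$ for all $|z|\le1$.

(ii) For every $j$ there is a $2L$-regular function $\tilde s$ with $|\tilde s-s|\le\epsilon$ on $|z|=1$, all of whose poles are at distance $\gtrsim\delta(|z_j|)$ from $z_j$.
\end{theorem}

By (i), the computable set $\{|z|\le1:\Phi(z)\le N^C\delta(|z|)\}$ contains every resonance, and each of its points $z$ lies within $\lesssim\delta(|z|)$ of a resonance. The proof applies to any fixed power $L$ of $N$, so it covers $\tilde s$ too. By (ii), no method that works for all regular amplitudes does better by more than a polynomial factor. For $\epsilon=\pi_k$, inserting $\pi_l\approx|z_1\cdots z_l|^2$ into (\ref{Phi}) gives the optimal error in the form
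\begin{equation}\label{law}
\delta(|z_j|)\approx\prod_{i=j+1}^{k}\Big|\frac{z_i}{z_j}\Big|^2\quad(j<k),\qquad \delta(|z_j|)\approx1\quad(j\ge k).
\end{equation}

The main difficulty is to exclude cancellations in Hankel determinants, which are exponentially small and highly structured. We use Demmel's principle that a random problem is far from the algebraic set of ill-posed ones \cite{Dem}. The first step is to show that the Haar measure, although it lives on a real submanifold, keeps away from any complex hypersurface. This allows us to test $u$ with perturbations that are not unitary. Below, $\|\cdot\|$ is the operator norm.

\begin{lemma}\label{L1}
Let $F\not\equiv0$ be a polynomial of degree at most $d$ in the entries of a complex $N\times N$ matrix. The probability that $F(Y)=0$ for some $Y$ with $\|Y-u\|\le\eta$ is at most $c\,N^3d^2\sqrt\eta$, where $c$ is an absolute constant.
\end{lemma}

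\begin{proof}
Let $f\not\equiv0$ be a polynomial of degree at most $d$. It is nonzero almost everywhere on $U(N)$. If $Q$ is an orthogonal projector of rank one and $|\zeta|=1$, then $u(1+(\zeta-1)Q)$ is again Haar distributed. The value of $f$ at this matrix is a polynomial in $\zeta$ of degree at most $d$, with logarithmic derivative $\sum_i(\zeta-\zeta_i)^{-1}$. For every $\zeta_0\in\mathbb C$,
\begin{equation}\label{half}
\frac1{2\pi}\int_0^{2\pi}|e^{i\vartheta}-\zeta_0|^{-1/2}d\vartheta\le\frac1{2\pi}\int_0^{2\pi}|\sin\vartheta|^{-1/2}d\vartheta<2 .
\end{equation}
Hence the derivative of $f$ at $u$ in the direction $uQ$ satisfies $\E|\partial_{uQ}f/f|^{1/2}\le2d$. Each matrix unit is a combination of at most four such projectors, with complex coefficients of modulus at most one. Since $f$ is holomorphic, $\E(|\nabla f|/|f|)^{1/2}\le8N^2d$, where $|\cdot|$ is the Euclidean norm.

The same bound, with a larger absolute constant, holds for vector-valued $f$. To see this, apply it to $\xi\cdot f$, with $\xi$ a standard complex Gaussian vector. By the Paley--Zygmund inequality, $|\nabla(\xi\cdot f)|^2\ge|\nabla f|^2/2$ with $\xi$-probability at least $1/8$. Also $|\xi\cdot f|\le4|f|$ with $\xi$-probability at least $15/16$.

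Now take for $f$ the arrays $\nabla^lF$ of all partial derivatives of order $l<\deg F$, and put $\lambda=1/(2\sqrt N\eta)$. By Markov's inequality, outside an event of the stated probability, $|\nabla^lF(u)|\le\lambda^l|F(u)|$ for all $l$. Taylor's formula then gives $|F(Y)-F(u)|\le(e^{1/2}-1)|F(u)|<|F(u)|$ for $\|Y-u\|\le\eta$.
\end{proof}

To apply the lemma, replace $u$ by an arbitrary complex matrix $Y$ in the definitions of $A$, $h_l$ and $s$, and put $\chi(z)=z^{n-N}\det(z-Y\Sigma)$ and $P=\chi s$. Expansion in minors gives
\begin{equation}\label{minors}
\chi_i=(-1)^i\sum_{|I|=i}\det Y_{I,I}\prod_{c\in I}\Sigma_{cc},\qquad
P_i=\sum_{|I|=i,\ a,b\notin I}\pm\det Y_{I\cup b,\,I\cup a}\prod_{c\in I}\Sigma_{cc}.
\end{equation}
The second formula follows from the first power of $\kappa$ in
$\det(z-Y\Sigma-\kappa Ye_ae_b^\top)=\det(z-Y\Sigma)\,(1-\kappa s(z)/z)$.

Suppose that $\chi$ has $n$ distinct nonzero zeros $z_j$. Let $\Pi_j$ be the corresponding spectral projectors of $Y\Sigma$, and let $R_j=\Pi_jY$. A zero eigenvalue of $Y\Sigma$ is then semisimple, so
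\begin{equation}\label{res}
h_l=\sum_jr_jz_j^{l-1}\quad(l\ge1),\qquad r_j=z_j(R_j)_{ba}=\frac{P(z_j)}{\chi'(z_j)},\qquad R_i\Sigma R_j=\delta_{ij}z_jR_j .
\end{equation}
The matrix $R_j$ is the residue of $(z-Y\Sigma)^{-1}Y$, whose transpose is $(z-Y^\top\Sigma)^{-1}Y^\top$. Therefore
\begin{equation}\label{rv}
|r_j|=|z_j|\,\|R_j\|\,|v_b|\,|v'_a|,
\end{equation}
where $v$ and $v'$ are unit eigenvectors of $Y\Sigma$ and $Y^\top\Sigma$ for $z_j$. The substitution $(Y,a,b)\to(Y^\top,b,a)$ leaves $\chi$ and $s$ unchanged.

We need a deformation which moves the residues but not the poles. For a small row vector $\xi$ put
\begin{equation}\label{def}
Y_\xi=g\,Y\,(1+\Sigma e_b\xi)^{-1},\qquad g=1+e_b\xi\Sigma .
\end{equation}
Since $\Sigma g=(1+\Sigma e_b\xi)\Sigma$, we have $Y_\xi\Sigma=gY\Sigma g^{-1}$. So the $z_j$ stay fixed, and $v$ is replaced by a multiple of $gv$, where $(gv)_b=v_b+\xi\Sigma v$. If $\xi e_a=0$, then $(R_j)_{ba}$ increases by exactly $\xi\Sigma R_je_a$. Suppose that all $r_j\ne0$. By (\ref{res}), the choice
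\begin{equation}\label{xi}
\xi=\sum_j\frac{\kappa_j}{z_jr_j}\,e_b^\top R_j,\qquad\text{where}\quad \sum_j\frac{\kappa_j}{z_j^2}=0,
\end{equation}
has $\xi e_a=0$ and replaces each $r_j$ by $r_j+\kappa_j$. For $Y=u$ and $|\xi|\le1/2$ we have $\|u_\xi-u\|\le4|\xi|$.

Because of the linear constraint in (\ref{xi}), we give up one of the poles. For $j<n$ put $\rho_j=r_j(z_j-z_n)$, and let $\rho=\diag(\rho_j)$. For $1\le k<n$ let $V_k=(z_j^{\,i})_{j<n,\,0\le i<k}$ and
\[
K_k=V_k\,(V_k^\top\rho\,V_k)^{-1}V_k^\top .
\]

\begin{lemma}\label{L2}
For $Y=u$, with probability at least $1-N^{-D}/2$, condition {\rm(R2)} holds with some $L=N^C$, all $K_k$ exist, and
\[
|r_j|\approx1,\qquad\|\Pi_j\|\lesssim1,\qquad\|K_k\|\lesssim1 .
\]
\end{lemma}

\begin{proof}
For $1\le k<n$ and $1\le m\le n$ put $\Delta_{k,m}=\det(h_{i+l+2}-z_mh_{i+l+1})_{0\le i,l<k}$. Note that $\Delta_{k,n}=\det V_k^\top\rho V_k$. The product
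\[
F=\chi(0)\prod_{i\ne j}(z_i-z_j)\prod_jP(z_j)\prod_{k,m}\Delta_{k,m}
\]
is symmetric in the $z_j$. It is therefore a polynomial in $Y$, of degree $O(N^4)$.

We check that $F\not\equiv0$. Start from a diagonal $Y$ for which the $z_j$ are distinct and nonzero. As $\Sigma v\ne0$, a generic deformation (\ref{def}) makes all $v_b$ nonzero. A small transposed deformation then makes all $v'_a$ nonzero too, so that all $r_j\ne0$. By the Cauchy--Binet formula,
\[
\Delta_{k,m}=\sum_{|I|=k,\ m\notin I}\ \prod_{j\in I}r_j(z_j-z_m)\prod_{i<j;\ i,j\in I}(z_i-z_j)^2 .
\]
This is a nonzero polynomial in the $r_j$ with $j\neq m$, and these vary freely under (\ref{xi}). A generic small $\kappa$ therefore gives $F\ne0$.

By Lemma \ref{L1}, with the stated probability $F$ has no zero in the ball $\|Y-u\|\le\eta$, for some $\eta=N^{-C}\le1/2$. We deduce the estimates from this fact.

(a) Let $u_0$ and $\Sigma_0$ be the $n\times n$ blocks of $u$ and $\Sigma$ on the support of $\Sigma$. The $z_j$ are the eigenvalues of $u_0\Sigma_0$. Since $\chi(0)\neq0$ throughout the ball, the least singular value of $u_0$ exceeds $\eta$. Hence $|z_j|\ge\eta N^{-D/2}$.

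(b) For $\|X\|=1$, the eigenvalue $z_j$ continues holomorphically along $u+\kappa X$, $|\kappa|\le\eta$, and is bounded by $2$. Its derivative at $\kappa=0$ is $\operatorname{Tr}(\Sigma\Pi_jX)$, so Cauchy's estimate gives $\|\Sigma\Pi_j\|\le2/\eta$. As $u\Sigma\Pi_j=z_j\Pi_j$, we obtain $1\le\|R_j\|=\|\Pi_j\|\lesssim1$.

(c) For $Y=(1+(z_i/z_j-1)\Pi_j)u$ the polynomial $\chi$ has a double zero. This matrix lies outside the ball, so $|z_i-z_j|\gtrsim1$.

(d) We have $|\Sigma v|=|z_j|$. The vector $\xi=-v_b(\Sigma v)^\dagger/|z_j|^2$ has norm $|v_b/z_j|$ and makes $(gv)_b$, hence $r_j$, vanish. Therefore $|v_b|\ge\eta|z_j|/4$. By transposition $|v'_a|\ge\eta|z_j|/4$. Now (\ref{rv}) gives $|r_j|\approx1$. Moreover $1-|z_j|^2=v^\dagger Tv\ge T_b|v_b|^2\gtrsim1$.

(e) By (a)--(d) there is $\eta'=N^{-C}$ with the following property. Any change $\rho\to\rho+\theta$, with $\theta$ diagonal and $\|\theta\|\le\eta'$, is produced by (\ref{xi}) without leaving the ball. Here $\kappa_j=\theta_{jj}/(z_j-z_n)$ for $j<n$, and $\kappa_n$ is fixed by the constraint. Consequently
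\[
\det V_k^\top(\rho+\theta)V_k=\Delta_{k,n}\det(1+K_k\theta)\ne0 .
\]
Take $\theta$ constant on a set of indices and zero elsewhere. We see that every principal submatrix of $K=K_k$ has spectral radius at most $1/\eta'$. Since $K$ is symmetric, the sizes one and two give $|K_{jj}|\le1/\eta'$ and $|K_{ii}K_{jj}-K_{ij}^2|\le1/\eta'^2$. So all entries of $K$ are $\lesssim1$.
\end{proof}

The next step fixes the exponential size of $\chi$. It uses two tools from \cite{FK}, the second moment of the characteristic polynomial and the partial Schur decomposition.

\begin{lemma}\label{L3}
With probability at least $1-N^{-D}$, the conclusions of Lemma \ref{L2} hold and $s$ is $L$-regular with $L=N^C$.
\end{lemma}

\begin{proof}
By Schur orthogonality for the exterior powers, distinct minors of $u$ are orthogonal, and those of size $i$ have second moment $1/\binom Ni$. So (\ref{minors}) gives $\E|\chi_i|^2=\pi_i$ and $\E|P_i|^2\le N\pi_i$. Markov's inequality yields (R1).

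For a square matrix $X$, let $\pi_i(X)$ be the $i$-th elementary symmetric mean of its squared singular values. Let $X$ first be a random $N\times N$ matrix with a bi-unitarily invariant density $p$, and mark one of its eigenvalues $z$ uniformly at random. Then $X$ is unitarily equivalent to
$\left(\begin{smallmatrix}z&\beta\\0&X'\end{smallmatrix}\right)$,
and by the partial Schur decomposition $(z,\beta,X')$ has density proportional to $|\det(z-X')|^2\,p$. The factor $p$ is invariant under $X'\to u'X'$ with $u'\in U(N-1)$. By Schur orthogonality again,
\[
\mu:=\int|\det(z-u'X')|^2du'=\sum_{i=0}^{N-1}\pi_i(X')\,|z|^{2(N-1-i)} .
\]
The event $|\det(z-X')|^2<\theta\mu$ has probability at most $\theta$. Indeed, on this event we can bound the factor $|\det(z-X')|^2$ in the density by $\theta\mu$, and $\mu p$ has the same integral as $|\det(z-X')|^2p$.

Let $g_1\ge\dots\ge g_N$ be the squared singular values of $X$, and let $\mathsf e_i$ be the elementary symmetric polynomials. The matrix $X'X'^\dagger$ is a compression of $XX^\dagger$, so by interlacing $\mathsf e_i(X'X'^\dagger)\ge \mathsf e_i(g_2,\dots,g_N)$. Also
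\[
\mathsf e_{i+1}(g_1,\dots,g_N)\le g_1\Big(1+\frac{N-1-i}{i+1}\Big)\mathsf e_i(g_2,\dots,g_N).
\]
Together these give $\pi_{i+1}(X)\le\|X\|^2\pi_i(X')$. Hence the probability that some eigenvalue $z$ of $X$ satisfies
\[
\|X\|^2\,\big|\partial_z\det(z-X)\big|^2<\theta\sum_{i=1}^N\pi_i(X)\,|z|^{2(N-i)}
\]
is at most $N\theta$. This condition defines an open set of matrices, so the bound survives weak limits. Apply it to $X=u_1\Sigma u_2+tX_0$, with $u_1,u_2$ independent Haar matrices and $X_0$ an independent Ginibre matrix, and let $t\to0$. The limit is unitarily equivalent in law to $A$. Thus, with probability at least $1-N\theta$, for all $j$,
\[
|\chi'(z_j)|^2\ge\theta\sum_{i=1}^n\pi_i|z_j|^{2(n-i)}\ge\theta\,\pi_1\,w(|z_j|)^2 .
\]
Take $\theta=N^{-D-1}/4$. Since $P(z_j)=r_j\chi'(z_j)$, Lemma \ref{L2} and (\ref{ratio}) complete the proof of (R3).
\end{proof}

From here on the argument is deterministic. For $f$ in the Hardy space $H^2$ of the disc, let $\|f\|_2$ be its norm and put $\|f\|_Z=\max_j|f(z_j)|$.

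\begin{lemma}\label{L4}
Let $P/\chi$ be $L$-regular with $L=N^C$, and let $1\le k\le n$.

(a) For all $z$ we have $|\chi(z)|,|P(z)|\le(n+1)L\,w(|z|)$ and $w(|z|)/|\chi(z)|\le1+nL/\dist(z,Z)$.

(b) $|z_1\cdots z_k|^2\approx\pi_k$.

(c) If $\deg q<k$, then $\|q\|_2\lesssim\pi_k^{-1/2}\|q\|_Z$.

(d) There is a linear map $J_k$ from $H^2$ to the polynomials of degree less than $k$ such that $\|f-J_kf\|_Z\lesssim\sqrt{\pi_k}\,\|f\|_2$.
\end{lemma}

\begin{proof}
(a) The upper bounds follow from (R1). For a polynomial $f$ of degree at most $n$, Lagrange interpolation gives
\begin{equation}\label{lag}
\frac{f(z)}{\chi(z)}=f_0+\sum_j\frac{f(z_j)}{\chi'(z_j)(z-z_j)},
\end{equation}
where $f_0$ is the coefficient of $z^n$. Take $f=\sqrt{\pi_i}\,z^{n-i}$, use (R3), and maximize over $i$.

(b) The mean of $\log(1+nL/\dist(z,Z))$ over any circle $|z|=r$ is $O(\log N)$. For $r\le1/(2L)$ this follows from (R2). For larger $r$ it follows from (\ref{half}) and the concavity of the logarithm. So (a) and Jensen's formula give
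\[
\max_i|z_1\cdots z_i|\,r^{n-i}=\prod_j\max(r,|z_j|)\approx w(r)\qquad\text{for all }r>0 .
\]
A positive log-concave sequence satisfies $\alpha_k=\inf_r r^{k-n}\max_i\alpha_ir^{n-i}$. Apply this to both sequences $|z_1\cdots z_i|$ and $\sqrt{\pi_i}$.

(c) Apply (\ref{lag}) to $f=z^{n-k}q$ on $|z|=1$. There $|\chi|\lesssim w(1)=1$ and $|z-z_j|\ge1/L$. By (R3), $|z_j^{n-k}/\chi'(z_j)|\le L\pi_k^{-1/2}$.

(d) Introduce the Horner polynomials $\psi_i(x)=\sum_{l\le i}\chi_lx^{i-l}$. At a zero of $\chi$ we also have $\psi_i(z_j)=-\sum_{l>i}\chi_lz_j^{i-l}$. The sequence $l\mapsto\sqrt{\pi_l}\,|z_j|^{i-l}$ is log-concave. So it is either nondecreasing for $l\le i$ or nonincreasing for $l\ge i$. Using the first expression for $\psi_i(z_j)$ in the first case and the second in the second, we get
\[
\|\psi_i\|_Z\le(n+1)L\sqrt{\pi_i}.
\]
Now $\chi(z)/(z-z_j)=\sum_{i<n}\psi_i(z_j)z^{n-1-i}$. Cauchy's formula therefore gives
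\[
f(z_j)=\sum_{i<n}\alpha_i(f)\,\psi_i(z_j),\qquad
\alpha_i(f)=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{f(z)z^{n-1-i}}{\chi(z)}\,dz .
\]
By (a) and (R2), $|\alpha_i(f)|\lesssim\|f\|_2$. Put $J_kf=\sum_{i<k}\alpha_i(f)\psi_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We work on the event of Lemma \ref{L3}. The statement about $|z_1\cdots z_k|$ is Lemma \ref{L4}(b). By (\ref{ratio}), a bounded shift of the index in $\pi_k$ is harmless.

Let $\mathcal H_0$ be the bilinear form on $H^2$ with matrix $(h_{i+l})$ in the monomial basis. Its singular values are $\approx\sigma_k$. For $f\in H^2$ write $\mathbf f=(f(z_j))_{j<n}$. By (\ref{res}),
\[
\mathcal H(f,g):=\mathcal H_0\big(z(z-z_n)f,\,g\big)=\mathbf f^\top\rho\,\mathbf g .
\]
Multiplication by $z(z-z_n)$ changes norms by a factor between $1/L$ and $2$, and its range has codimension two. Hence
\begin{equation}\label{inter}
\sigma_{k+2}\lesssim\sigma_k(\mathcal H)\lesssim\sigma_k .
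\end{equation}
Fix $1\le k<n$ and write $K=K_k$. Note that $K\rho\,\mathbf q=\mathbf q$ whenever $\deg q<k$.

For the upper bound, subtract from $\mathcal H$ the form $\mathbf f^\top\rho K\rho\,\mathbf g$, which has rank at most $k$. The remainder $\mathbf f^\top(\rho-\rho K\rho)\mathbf g$ vanishes if either argument is a polynomial of degree less than $k$. So we may replace $f$ and $g$ in it by $f-J_kf$ and $g-J_kg$. By Lemmas \ref{L2} and \ref{L4}(d) it is $\lesssim\pi_k\|f\|_2\|g\|_2$. Thus $\sigma_{k+1}(\mathcal H)\lesssim\pi_k$, and $\sigma_{k+3}\lesssim\pi_k$ by (\ref{inter}). For the first three indices we use $\sigma_k\le1\lesssim\pi_k$.

For the lower bound, let $q\neq0$ have degree less than $k$, and choose $j<n$ maximizing $|q(z_j)|$. The $j$-th row of $K$ is the vector $\mathbf g^\top$ of values of a polynomial $g$ of degree less than $k$. Its entries are $\lesssim1$, and $\mathcal H(q,g)=q(z_j)$. Lemma \ref{L4}(c), applied with $k+1$ to $(z-z_n)q$ and $(z-z_n)g$, gives
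\[
\|q\|_2\lesssim\pi_k^{-1/2}|q(z_j)|,\qquad\|g\|_2\lesssim\pi_k^{-1/2}.
\]
So $|\mathcal H(q,g)|\gtrsim\pi_k\|q\|_2\|g\|_2$. Such a $g$ exists for every $q$ in a space of dimension $k$, whence $\sigma_k\gtrsim\sigma_k(\mathcal H)\gtrsim\pi_k$. For $k=n$ repeat this argument with the form $\mathcal H_0(zf,g)=\sum_jr_jf(z_j)g(z_j)$, all $n$ points, and $K=\diag(1/r_j)$. The estimate for $E_{k-1}$ now follows from (\ref{glover}).

Finally, $A^\dagger A+T=1$ and $A^l\to0$, so $x\mapsto(\tau^\dagger A^ix)_{i\ge0}$ is an isometry. The $\sigma_k^{\rm col}$ are therefore the singular values of the map $f\mapsto\sqrt{T_a}\,f(A)ue_a$ on $H^2$. Restrict it to the multiples of $z$, which have codimension one. We have
\[
Af(A)ue_a=\sum_jf(z_j)\,z_jR_je_a .
\]
This vector has norm $\lesssim\|f\|_Z$. Applying $e_b^\top\Pi_j$ to it gives $r_jf(z_j)$, so its norm is also $\gtrsim\|f\|_Z$. Parts (c) and (d) of Lemma \ref{L4} give $\sigma_k^{\rm col}\approx\sqrt{\pi_k}$.
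\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The first assertion is Lemma \ref{L3}.

(i) Since $\sum_i\chi_ih_{m-i}=P_m$, with $P_m=0$ for $m>n$, the polynomial $\chi$ belongs to $\mathcal Q$. By Lemma \ref{L4}(a), $\Phi(z)\ge|\chi(z)|/w(|z|)\gtrsim\dist(z,Z)$ for $|z|\le1$.

Now let $q\in\mathcal Q$. By (\ref{Q}) there is a polynomial $p$ of degree at most $n$, with $|p_m|\le L\sqrt{\pi_m}$, such that the coefficients of $z^{n-m}$ in $qs-p$ are at most $2(n+1)L\epsilon$ in modulus for $0\le m\le2n$. Consider the polynomial
\[
f=qP-p\chi=\chi\,(qs-p)=\sum_{m=0}^{2n}c_mz^{2n-m}.
\]
The second expression gives $|c_m|\lesssim\epsilon$. The first gives
\[
|c_m|\lesssim\max_i\sqrt{\pi_i\pi_{m-i}}\le\pi_{\lfloor m/2\rfloor}
\]
by log-concavity. As $|z_j|\ge1/L$, it follows that $|f(z_j)|\lesssim\delta(|z_j|)\,w(|z_j|)^2$. But $f(z_j)=q(z_j)P(z_j)$, so (R3) gives $|q(z_j)|\lesssim\delta(|z_j|)\,w(|z_j|)$.

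(ii) Let $l$ attain the maximum in the definition of $\delta(|z_j|)$. For a small $\theta>0$ put
\[
f(z)=\theta\min(\epsilon,\pi_l)\,z^{2(n-l)},\qquad\gamma_i=\frac{f(z_i)}{P(z_i)\chi'(z_i)} .
\]
Then $|f(z)|\le\theta w(|z|)^2$ everywhere, and $0<|\gamma_i|\le\theta L^2$ by (R3). By (R1) and (R2), $|P(z_j)|$ and $|\chi'(z_j)|$ are $\lesssim w(|z_j|)$, so $|\gamma_j|\gtrsim\theta\,\delta(|z_j|)$. Define
\[
\tilde\chi=\chi\Big(1+\sum_i\frac{\gamma_i}{z-z_i}\Big),\qquad
\tilde P=\frac{P\tilde\chi-f}{\chi},\qquad\tilde s=\frac{\tilde P}{\tilde\chi}=s-\frac{f}{\chi\tilde\chi}.
\]
The polynomial $\tilde\chi$ is monic, and $P\tilde\chi-f$ vanishes on $Z$. So $\tilde P$ is a polynomial of degree at most $n$.

Outside the discs $|z-z_i|<1/(10NL)$, Lemma \ref{L4}(a) gives
\begin{equation}\label{close}
|\tilde\chi(z)-\chi(z)|+|\tilde P(z)-P(z)|\lesssim\theta\,w(|z|).
\end{equation}
On each disc, and on the disc of twice the radius, $w$ varies by a bounded factor. So (\ref{close}) holds everywhere by the maximum principle. For each $i$ there is a circle on which $w(r)=\sqrt{\pi_i}\,r^{n-i}$. Cauchy's estimate on it shows that the $i$-th coefficients of $\chi$ and $P$ change by $\lesssim\theta\sqrt{\pi_i}$.

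Take $\theta=N^{-C}$ with $C$ large. On the $i$-th disc,
\[
(z-z_i)\tilde\chi/\chi=(z-z_i)(1+e(z))+\gamma_i,\qquad|e(z)|\le1/4 .
\]
By Rouch\'e's theorem $\tilde\chi$ has exactly one zero $\tilde z_i$ there, and $|\gamma_i|/2\le|\tilde z_i-z_i|\le2|\gamma_i|$. Together with (\ref{close}) and Cauchy's estimates on the larger discs, this shows that (R1)--(R3) hold for $\tilde s$ with $2L$. On the unit circle $|\tilde s-s|\lesssim\theta\epsilon$, which is at most $\epsilon$ for large $C$. Finally $|\tilde z_j-z_j|\gtrsim\delta(|z_j|)$, and the other poles of $\tilde s$ are at distance at least $1/(2L)$ from $z_j$.
\end{proof}

Both the reduced models of Theorem \ref{T1} and the competitor $\tilde s$ can be realized by conservative systems. A function within $\epsilon$ of $S_{ba}$ is bounded by one on the circle after division by $1+\epsilon$. This division keeps the poles and changes the function by at most $\epsilon$. Write the result as $p/q$, with $\deg q=m$. Choose a polynomial $o$ with $|o|^2=|q|^2-|p|^2$ on the circle, and put $p^*(z)=z^m\overline{p(1/\bar z)}$, and likewise for $o$. Then Darlington's matrix
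$q^{-1}\left(\begin{smallmatrix}p&-o^*\\o&p^*\end{smallmatrix}\right)$
is unitary on the circle and has determinant of degree $m$. It therefore has a unitary realization with $m$ inner states \cite{HOP}. The couplings of this system in general differ from the given $T_c$.

So far $N$, $M$ and the $T_c$ were restricted only by (\ref{H}). The formulae become very simple when the channels are many but occupy a small part of the inner space. Put
\[
\varphi(x)=\sum_{c=1}^M\log(1-xT_c).
\]

\begin{corollary}
Assume (\ref{H}), let $N\to\infty$ with $M/\log N\to\infty$ and $M/N\to0$, and let $T_c\ge t_0>0$ for $c\le M$. Fix $0<x<1$ and put $\epsilon=\prod_c(1-xT_c)$. With probability tending to one, the least $k$ with $E_k\le\epsilon$ is $xN+o(N)$. Moreover, if $j/N\to y\in(0,1)$, then $-N\log|z_j|^2=-\varphi'(y)+o(M)$, and
\[
\log\delta(|z_j|)=\varphi(x)-\varphi(y)-(x-y)\varphi'(y)+o(M)\le-\tfrac12(x-y)^2\sum_cT_c^2+o(M)\qquad\text{if }y<x,
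\]
while $\delta(|z_j|)=1$ for large $N$ if $y>x$.
\end{corollary}

\begin{proof}
In (\ref{pi}), choose $I$ uniformly and reveal in turn whether $c=1,\dots,M$ belongs to it. Each conditional probability lies between $(k-M)/N$ and $k/(N-M)$. Hence $\log\pi_k=\varphi(k/N)+o(M)$, uniformly for $k/N$ bounded away from one. In this range $-\varphi'$ and $-\varphi''$ are of order $M$, and $-\varphi''\ge\sum_cT_c^2$. Polynomial factors are $e^{o(M)}$, so the first claim follows from Theorem \ref{T1}.

The same theorem gives $\sum_{i\le k}\log|z_i|^2=\varphi(k/N)+o(M)$. Since the terms are monotone, $N\log|z_j|^2=\varphi'(y)+o(M)$. Both sequences maximized in the definition of $\delta(|z_j|)$ are log-concave in $l$. The one in the denominator peaks at $l/N=y+o(1)$, and the one in the numerator at $l/N=\max(x,y)+o(1)$. This gives the formula for $y<x$. For $y>x$ the maximizer in the denominator has $\pi_l<\epsilon$, so the two maxima coincide.
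\end{proof}

Thus a measurement at precision $\prod_c(1-xT_c)$ has a horizon at the width
\[
-N\log|z|^2=\sum_c\frac{T_c}{1-xT_c}.
\]
Resonances narrower than this by a fixed proportion are located with an error exponentially small in $M$, although they overlap strongly. The broader ones are not determined beyond polynomial accuracy in the regular class. The data are also reproduced by a conservative system with only $xN+o(N)$ resonances. For ideal coupling the visible fraction is $x=1-\epsilon^{1/M}$.

Three limitations should be stated. First, all estimates are up to powers of $N$. When $\pi_n$ is only polynomially small, as for a fixed number of channels, they say that polynomial precision suffices to find every resonance, but they do not give the sharp power. Second, the lower bound in Theorem \ref{T2}(ii) is a worst-case bound over regular amplitudes. We do not claim it for Bayesian procedures that exploit the exact ensemble with exactly known hidden couplings. Third, we have not treated time-reversal invariant systems or general sub-blocks of the scattering matrix.

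\end{document}
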